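# The Price of Nonuniform Smoothness in Consensus Optimization Is Polynomial in $\ell_p$ for $p>2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of communication rounds that $n$ nodes need to minimize an average of smooth convex functions to accuracy $\varepsilon$ over a ball of radius $R$ in high-dimensional $\ell_p$, for fixed $2<p<\infty$. Algorithms may be randomized, send arbitrary messages and make polynomially many gradient queries. In the Euclidean norm, replacing the local smoothness constant $L_l$ by the constant $L_g$ of the average costs only logarithmic factors. We show that in $\ell_p$ the cost is polynomial.

Let $T_l=(L_lR^2/\varepsilon)^{1/2}$ and $T_g=(L_gR^2/\varepsilon)^{p/(p+2)}$. For networks whose condition number $\chi$ exceeds an absolute constant, let $\tau=\chi$ in the time-varying case and $\tau=\sqrt\chi$ in the static case. For small $\varepsilon$, the flooding time plus $O(\tau\min\{T_l,T_g\log T_l\})$ rounds suffice up to a constant factor. If $n/\chi$ exceeds a power of $T_l$, then $\Omega(\tau T_g\log(1+T_l/T_g))$ rounds are necessary. When only $L_g$ is bounded, the complexity on time-varying networks of fixed size $n\ge C\chi$ is $\Theta(\chi\sqrt n\sqrt{L_gR^2/\varepsilon})$ as $\varepsilon\to0$. The upper bounds come from a minimax argument and are not computationally efficient.

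## 1 Introduction

In consensus optimization each of $n$ nodes has access to one convex function $f_i$, and every node has to find an approximate solution of
$$\min_{x\in K}\ f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$
The nodes work in synchronous rounds and talk only to their current neighbors. We count rounds. The network enters the bounds through the condition number $\chi$ of its Laplacians.

Smoothness of (1) can be measured in two ways. The *uniform* setup uses a constant $L_l$ that is valid for every $f_i$. The *nonuniform* setup uses the constant $L_g$ of $f$. This is the only constant that matters to a single machine, and it can be $n$ times smaller.

Scaman et al. [19] asked whether decentralized methods can be made to depend on global constants. For strongly convex problems in the Euclidean norm they can, up to logarithms [25], and one logarithm is unavoidable. The latter was shown for static networks in [14]. For time-varying networks, Yarmoshik and Klimenko [24] proved the lower bound $\Omega(\chi\sqrt{\kappa_g}\log\frac n\chi\log\frac1\varepsilon)$, where $\kappa_g$ is the condition number of $f$.

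We show that this small price depends on the norm. Let $K$ be the ball of radius $R$ about the origin in $\ell_p^d$, with $p\ge2$, and measure smoothness in the same norm. Assume $L_g\le L_l$ and put
$$T_l=\Big(\frac{L_lR^2}{\varepsilon}\Big)^{1/2},\qquad T_g=\Big(\frac{L_gR^2}{\varepsilon}\Big)^{p/(p+2)}.$$
In high dimension a single machine needs $\Theta_p(T_g)$ gradients of $f$ [9, 17]. The exponent tends to $1$ as $p$ grows, so the benefit of Nesterov's acceleration disappears.

### 1.1 Contribution

Let $\tau=\chi$ for time-varying networks and $\tau=\sqrt\chi$ for static ones. Put $D=\tau\log(n/\tau)$, which is the order of the worst-case flooding time. Let $N$ be the least number of rounds that gives accuracy $\varepsilon$ in every dimension, in the model of Section 3.2. The letters $C,c$ denote positive absolute constants, and $C_p,c_p$ depend only on $p$.

**Theorem 1.** *Let $2\le p<\infty$, $\chi\ge C$, $n\ge C\chi$ and $\varepsilon\le c_pL_gR^2$. For both static and time-varying networks,*
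$$N\le C_p\big(\tau\min\{T_l,\ T_g\log T_l\}+D\big).\tag{2}$$
*If moreover $n\ge\chi T_l^{p+3}$, then*
$$N\ge c_p\big(\tau\,T_g\log(1+T_l/T_g)+D\big).\tag{3}$$

For such $n$ the bounds match in two regimes.

- If $T_l=O(T_g)$, then $N$ has order $\tau T_l+D$.
- If $T_l\ge T_g^{1+\alpha}$ for a fixed $\alpha>0$, then $N$ has order $\tau T_g\log T_l+D$.

Between these regimes we leave a gap of at most $O(\log T_g)$. For $p=2$, inequality (3) is the convex counterpart of the bounds in [14, 24].

For $p>2$ the first regime covers a polynomial range of ratios $L_l/L_g$. By (2), the number of rounds scales as $\varepsilon^{-1/2}$, although $\varepsilon^{-p/(p+2)}$ gradients are needed. By (3), this rate comes with the *local* constant. A smaller $L_g$ does not help until it is so small that imitating the single-machine method is faster.

The separation also holds on networks of any fixed size $n\ge C\chi$.

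**Theorem 2.** *Let $2<p<\infty$, $\chi\ge C$, $n\ge C\chi$ and $L_g\le L_l\le nL_g$. Suppose that $T_l\ge C_p(L_l/L_g)^{3p/(p-2)}+\log n$. Then $N=\Theta_p(\chi T_l)$ on time-varying networks. In particular, if the $f_i$ are convex and only $f$ is assumed to be smooth, then for all sufficiently small $\varepsilon$*
$$N=\Theta_p\Big(\chi\,\sqrt n\,\sqrt{L_gR^2/\varepsilon}\Big).\tag{4}$$

For $p=2$, flooding the gradients of the accelerated method gives an upper bound with $\log(n/\chi)$ in place of $\sqrt n$. Thus the logarithm found in [24] becomes $\sqrt n$ as soon as $p$ exceeds $2$.

The relevant property of the norm is its cotype. The next statement covers all spaces with unconditional martingale differences (UMD), which include the reflexive Lebesgue, Sobolev and Schatten spaces. See [11] for these notions.

**Corollary 3.** *Let $X$ be an infinite-dimensional UMD space, and let $p$ be the infimum of its cotypes. Consider (1) on balls in the finite-dimensional quotients of $X$. The lower bounds of Theorems 1 and 2 hold under the same hypotheses. For $\varepsilon\le L_gR^2$ and every finite cotype $s$ of $X$,*
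$$N\le C_{X,s}\,D\,\min\big\{T_l,\ (L_gR^2/\varepsilon)^{s/(s+2)}\big\}.$$

## 2 Related Work

In the Euclidean uniform setup the optimal network factor is $\sqrt\chi$ for static networks and $\chi$ for time-varying ones. This holds for smooth problems [12, 19] and for nonsmooth ones [13, 20]. The lower bounds split a chain of coordinates between two groups of nodes, following Arjevani and Shamir [1]. The nonuniform bounds [14, 24] are the closest to ours. They keep the two groups, but make them small and place them far apart in an expander. A polynomial gap requires a different split, because two convex summands are each as smooth as their sum.

Decentralized methods with non-Euclidean proximal steps appear in [7, 15, 18]. They use a strongly convex prox-function, whose range on the unit ball of $\ell_p^d$ grows polynomially with $d$ when $p>2$. To our knowledge, the best earlier dimension-free bound for our problem is $O_p(DT_g)$, obtained by flooding the gradients of the method of Nemirovski and Nesterov [17].

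That method is optimal in the number of gradients [9]. Up to logarithms, it remains so when polynomially many queries are made in parallel [6]. The first branch of (2) is faster because nodes query their own functions *adaptively* between rounds. Sherman's area convexity [21] is an earlier case in which structure overcomes a similar barrier, for bilinear games.

We borrow several tools. Our networks are variants of the rotating star of [12], the subdivided expander of [14] and the expander with stars in its edges of [24]. Smoothing a maximum of shifted linear forms is the approach of [9], and hiding the forms by randomization follows [6, 23]. The minimax reduction to a Bayesian problem is classical, and [4] uses it to obtain upper bounds in bandit convex optimization. Martingale inequalities govern online learning rates in [22]. Lemma 10 uses a standard device of harmonic analysis, interpolation between a decaying $L_2$ bound and a uniform $L_r$ bound [8].

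## 3 Preliminaries

### 3.1 Basic Definitions

**Smoothness.** Let $q=p/(p-1)$. For a differentiable convex function $h$ write
$$B_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .$$
We call $h$ $L$-smooth if $B_h(y,x)\le\frac L2\|y-x\|_p^2$ on all of $\mathbb R^d$. Its gradient is then $L$-Lipschitz from $\ell_p$ to $\ell_q$, and
$$\|\nabla h(y)-\nabla h(x)\|_q^2\le 2L\,B_h(y,x).\tag{5}$$
The function $h=\|\cdot\|_q^2$ satisfies $B_h(y,x)\ge(q-1)\|y-x\|_q^2$ [3].

**Martingales.** Let $\Delta_t$ be the martingale difference operators of a filtration. By Burkholder's inequality [5], $\sum_t\theta_t\Delta_t$ has norm at most $r-1$ on $L_r$, for $r\ge2$ and numbers $\theta_t\in[-1,1]$. We also use
$$\Big(\sum_t\|\Delta_tu\|_{L_p}^p\Big)^{1/p}\le2\|u\|_{L_p},\tag{6}$$
which follows by interpolation between $p=2$ and $p=\infty$.

**Networks.** A network is a sequence of undirected connected graphs on $n$ nodes, one for each round. All their nonzero Laplacian eigenvalues lie in an interval $[\underline\lambda,\bar\lambda]$ with $\bar\lambda/\underline\lambda\le\chi$. The network is *static* if the sequence is constant. Throughout, $\chi\ge C$ and $n\ge C\chi$.

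The *effective distance* between two node sets is the least number of consecutive rounds in which a message can pass from one to the other. The minimum is over both directions and all starting times.

**Claim 4.** *Gossip reduces the Euclidean distance from a vector of node values to its average by a factor $e$ in $O(\tau)$ rounds. Flooding reaches all nodes in $O(D)$ rounds.*

*Proof.* For gossip, multiply by $I-\mathcal L/\bar\lambda$ in each round, where $\mathcal L$ is the current Laplacian. In the static case use a Chebyshev polynomial of $\mathcal L$ instead [19]. Gossiping to accuracy below $1/n$ shows that a static network has diameter $O(\sqrt\chi\log n)=O(D)$.

In the time-varying case let $U$ be the informed set. At least $\underline\lambda|U|(n-|U|)/n$ edges leave $U$, and degrees are at most $\bar\lambda$. Until flooding ends, each round therefore informs at least $\max\{1,|U|(n-|U|)/(n\chi)\}$ nodes. This gives $O(\chi+\chi\log(n/\chi))$ rounds. ∎

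### 3.2 Computation Model

**Oracle and messages.** Node $i$ accesses $f_i$ through an oracle that returns the value and gradient at a point of $K$. Between rounds it may make adaptive queries and compute without restriction. In a round it sends arbitrary messages to its neighbors. Nodes know their indices and all parameters, including $\underline\lambda$ and $\bar\lambda$. They learn their current neighbors in each round. The lower bounds hold even if the whole network is known in advance.

**Complexity.** An algorithm may be randomized. With the other parameters fixed, its number of queries must be at most polynomial in $d$. It has accuracy $\varepsilon$ if, on every admissible input, every node returns a point $x\in K$ with $\mathbb Ef(x)-\min_Kf\le\varepsilon$. In the algorithms of Section 4.3 the number of queries does not depend on $d$.

The span model of [19, 24] adds gradients to points, and so identifies a space with its dual. This is not appropriate for $p\ne2$, and we impose no span condition.

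## 4 Main Result

For the lower bounds, we give each of many groups of nodes a soft maximum of the partial sums of one series. Each group uses its own signs in the series, and can advance by only one block without hearing from another group. A perturbation of $x$ may be aligned with the signs of one group. For a typical group, however, it moves the partial sums like a random walk. We design the soft maximum to be insensitive to such motion, so the average is much smoother than its terms.

For the upper bounds, we let the input be random and have every node query its conditional expectation of the minimizer. Martingale inequalities show that the disagreement between the nodes stays bounded when it is summed over time.

### 4.1 Graph Construction

**Lemma 5.** *In each of the following cases there is a network on $n$ nodes with disjoint node sets $S_1,\dots,S_k$ of equal size.*

*(a) Let $r\ge1$ be an integer and $n\ge C\tau k2^r$. The network is static or time-varying, according to the choice of $\tau$. The sets cover at least $c2^{-r}n$ nodes, and their pairwise effective distances are at least $c\tau r$.*

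*(b) Let $k\le n/2$. The network is time-varying. The sets cover at least $n/4$ nodes, and their pairwise effective distances are at least $c\chi$.*

*Proof.* We start with (b). Set aside $s=\lfloor\chi/4\rfloor$ groups of $u=\lfloor n/(2s)\rfloor$ relay nodes. The groups take turns as the hub, in cyclic order. In each round the graph is complete bipartite between the hub and all other nodes. Its nonzero eigenvalues lie in $[u,n]$, and $n/u\le4s\le\chi$.

Suppose that no relay knows a given message. In each of the next $s$ rounds the hub starts uninformed, because it has heard only from earlier hubs that also started uninformed. Hence no further non-relay node is informed in these rounds. Choose the sets among the non-relay nodes, of which there are at least $n/2$.

For (a), take a cubic graph $H$ on $3k2^r$ vertices with $\lambda_2(H)\ge c$. Such graphs exist for every even order at least $4$ [10]. A ball of radius $r$ has fewer than $3\cdot2^r$ vertices, so we can greedily choose $k$ vertices at pairwise distance greater than $r$. Let $s=\lfloor c\tau\rfloor$. We attach a set $S_a$ to every vertex $a$ of $H$. Below, $\mathcal E$ is the Laplacian quadratic form of a vector $z$ of node values.

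*Time-varying case.* Replace each vertex $a$ by a set $S_a$ of $s$ nodes, and each edge $e=ab$ by $s$ relays. These relays take turns as the hub of $e$, which is joined to $S_a$, to $S_b$ and to the other relays of $e$. By the argument above, crossing an edge of $H$ takes at least $s$ rounds. Degrees are at most $3s$, so $\lambda_n\le6s$.

Let $y_a$ be the mean of $z$ on $S_a$, let $\bar y$ be the mean of the $y_a$, and let $z_e$ be the value at the hub of $e$. Then
$$\mathcal E\ge s\sum_e\sum_{a\in e}(y_a-z_e)^2\ge\frac s2\sum_{ab\in E_H}(y_a-y_b)^2\ge cs\sum_a(y_a-\bar y)^2 .$$
Every node $i$ equals or neighbors the hub of some edge $e=ab$, and each hub serves at most $3s$ nodes. Writing $z_i-\bar y=(z_i-z_e)+(z_e-y_a)+(y_a-\bar y)$ gives $\sum_i(z_i-\bar y)^2\le C\mathcal E$. The condition number is therefore $O(s)$.

*Static case.* Replace each edge by a path of length $4s$, and let $S_a$ be the ball of radius $s$ about $a$. Then $\lambda_n\le6$. Moreover $\mathcal E\ge(c/s)\sum_a(z_a-\bar y)^2$, where $\bar y$ is now the mean of the $z_a$. For a node $i$ on a path that ends at $a$, the square $(z_i-z_a)^2$ is at most $4s$ times the contribution of that path to $\mathcal E$. Hence $\sum_i(z_i-\bar y)^2\le Cs^2\mathcal E$, and the condition number is $O(s^2)$.

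In both cases there are at most $6s|V_H|$ nodes and $|S_a|\ge s$. The effective distance between $S_a$ and $S_b$ is at least $s\operatorname{dist}_H(a,b)$.

To reach exactly $n$ nodes, replace every node by $u$ or $u+1$ copies, for a suitable $u\ge1$, and every edge by a complete bipartite graph. Effective distances do not decrease. On vectors that are constant on copies, the ratio of $\mathcal E$ to the sum of squared deviations changes by a factor in $[u/2,4u]$. The remaining eigenvalues are new degrees, which lie in $[u\underline\lambda/2,2u\bar\lambda]$. So the condition number grows by a factor of at most $8$, and it is at most $\chi$ if the constant in $s$ is small. Finally, trim the $k$ chosen sets to equal size. ∎

Because whole sets stand at the vertices of $H$, the patch procedure of [24] is not needed. The delay also holds for all pairs and all starting times simultaneously.

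### 4.2 Objective Construction

#### 4.2.1 A Soft Maximum

Let $m\ge2$ be a power of two, and index $\mathbb R^m$ by $0,\dots,m-1$. For $0\le l<\log_2m$, let $\mathcal D_l$ be the partition of the indices into dyadic intervals of length $2^l$. Write $\hat I$ for the parent of $I$, and $\xi(I)=\sum_{j\in I}\xi_j$. Define a norm and a dual seminorm by
$$[\xi]^2=\frac1m\sum_j\Big(\sum_{i\ge j}\xi_i\Big)^2+\frac1m\sum_l2^{l/q}\big\|(\xi(I))_{I\in\mathcal D_l}\big\|_q^2,$$
$$[v]_*=\sup\Big\{\langle\xi,v\rangle:\ [\xi]\le1,\ \sum_j\xi_j=0\Big\}.$$
Let $\nu=1/(44p)$. For probability vectors $\pi$ put
$$\psi(\pi)=\nu[\pi]^2+\frac{5\nu}m\sum_l2^{l/q}\sum_j\lfloor j/2^l\rfloor\,\pi_j,\qquad \Phi(y)=\max_\pi\{\langle\pi,y\rangle-\psi(\pi)\}.$$
Let $\Phi_j$ be the same maximum over those $\pi$ that are supported on $\{0,\dots,j\}$.

**Lemma 6.** *The functions $\Phi$ and $\Phi_j$ are convex and differentiable, and the following hold.*

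*(i) $\max_jy_j-\frac14\le\Phi(y)\le\max_jy_j$.*

*(ii) If $y_i<y_j+\nu/m$ for all $i>j$, then $\Phi$ and $\Phi_j$ have the same value and gradient at $y$.*

*(iii) $B_\Phi(y+v,y)\le C_p[v]_*^2$. With $\partial_Iv=v_{\min I}-v_{\min\hat I}$, we have*
$$[v]_*^2\le m\,\min\Big\{\sum_{j\ge1}(v_j-v_{j-1})^2,\quad \|v\|_p^2,\quad \sum_l2^{-l/q}\big\|(\partial_Iv)_{I\in\mathcal D_l}\big\|_p^2\Big\}.\tag{7}$$

*Proof.* We have $B_\psi(\pi',\pi)\ge\nu(q-1)[\pi'-\pi]^2$. So each maximizer is unique and equals the gradient. If $\pi$ is the maximizer for $\Phi(y)$, then every probability vector $\pi'$ satisfies
$$\langle\pi',y+v\rangle-\psi(\pi')\le\Phi(y)+\langle\pi,v\rangle+\langle\pi'-\pi,v\rangle-\nu(q-1)[\pi'-\pi]^2 .$$
Hence $B_\Phi(y+v,y)\le[v]_*^2/(4\nu(q-1))$. When $\sum_j\xi_j=0$,
$$\sum_{j\ge1}\Big(\sum_{i\ge j}\xi_i\Big)(v_j-v_{j-1})=\sum_j\xi_jv_j=\sum_l\sum_{I\in\mathcal D_l}\xi(I)\,\partial_Iv .$$
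The Hölder and Cauchy–Schwarz inequalities, applied to these three expressions, give (7).

For (i), note that $[\pi]^2\le2$ and $\sum_l2^{-l/p}\le2p$. Thus $0\le\psi\le\nu(2+10p)\le\frac14$.

For (ii), obtain $\pi'$ from $\pi$ by moving all mass beyond $j$ to $j$. No tail sum increases. Let $\beta_l$ be the mass of $\pi$ beyond the interval of $\mathcal D_l$ that contains $j$. The vector $(\pi(I))_{I\in\mathcal D_l}$ moves by at most $2\beta_l$ within the unit ball of $\ell_q$, so its squared norm grows by at most $4\beta_l$. The sum $\sum_i\lfloor i/2^l\rfloor\pi_i$ drops by at least $\beta_l$. Therefore $\psi(\pi)-\psi(\pi')\ge\nu\beta_0/m$.

If $\beta_0>0$, the hypothesis gives $\langle\pi-\pi',y\rangle<\nu\beta_0/m$, so $\pi'$ is strictly better than $\pi$. The maximizer is thus supported on $\{0,\dots,j\}$. ∎

#### 4.2.2 Splitting the Chain

Divide $z\in\mathbb R^{3m}$ into blocks $(z_{j,1},z_{j,2},z_{j,3})$, $0\le j<m$. For $\sigma\in\{\pm1\}^m$ consider the series
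$$\sum_j\sigma_jw_j(z),\qquad w_j(z)=z_{j,1}-2z_{j,2}+z_{j,3},$$
written out as a sum of $3m$ terms. We stop it inside block $j$, at a place that depends on $\sigma_j$:
$$P_{\sigma,j}(z)=\sum_{i<j}\sigma_iw_i(z)+\begin{cases}-z_{j,1},&\sigma_j=-1,\\ z_{j,1}-2z_{j,2},&\sigma_j=+1.\end{cases}$$
All these partial sums equal $-1$ at the all-ones vector $\mathbf 1$. Define
$$\varphi_\sigma(z)=\Phi(P_\sigma(z)),\qquad P_\sigma=(P_{\sigma,0},\dots,P_{\sigma,m-1}).$$
A *balanced family* $\Sigma$ is a finite list of sign vectors in which every coordinate has mean zero. We write $\mathbb E_\sigma$ for the average over the list, and $\bar\varphi=\mathbb E_\sigma\varphi_\sigma$.

**Lemma 7.** *Every $\varphi_\sigma$ is $C_pm^{2-2/p}$-smooth. Moreover:*

*(a) There is a balanced family of size at most $m^{p+2}$ for which $\bar\varphi$ is $C_pm$-smooth.*

*(b) For every power of two $k\le m$ there is a balanced family of size $2k$ for which $\bar\varphi$ is $C_p(m^{2-2/p}/k+mk^2)$-smooth.*

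*Proof.* Fix a direction $h\in\mathbb R^{3m}$ and let $v=P_\sigma(h)$. By Lemma 6(iii), it suffices to bound $[v]_*^2$ and its average over $\sigma$. Write $h_I$ for the restriction of $h$ to the blocks in $I$. The first bound in (7) gives
$$[v]_*^2\le Cm\|h\|_2^2\le Cm^{2-2/p}\|h\|_p^2,$$
which proves the first assertion.

(a) Let $p'$ be the even integer in $[p,p+2)$. Evaluate all polynomials of degree less than $p'$ over the field with $m$ elements at its $m$ points, and apply a nontrivial additive character. This gives $m^{p'}$ sign vectors with uniform, $p'$-wise independent coordinates. Khintchine's inequality for the moment of order $p'$ is therefore valid.

The increment $\partial_Iv$ is a sum of terms $\sigma_jw_j(h)$ over a fixed subset of $\hat I$, plus two terms of size $O(\|h_{\hat I}\|_2)$. For $I\in\mathcal D_l$ it follows that
$$(\mathbb E_\sigma|\partial_Iv|^p)^{1/p}\le C_p\|h_{\hat I}\|_2\le C_p2^{l(1/2-1/p)}\|h_{\hat I}\|_p .$$
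Sum the $p$-th powers over $I\in\mathcal D_l$, and use Jensen's inequality and the third bound in (7):
$$\mathbb E_\sigma[v]_*^2\le C_pm\sum_l2^{-l/q}\,2^{l(1-2/p)}\|h\|_p^2=C_pm\sum_l2^{-l/p}\|h\|_p^2 .$$
The last series is at most $2p$.

(b) Take the rows of a $k\times k$ Hadamard matrix and their negatives, each extended periodically. The signs are pairwise uncorrelated within every dyadic interval $I$ of length $k$. Write $v=v'+v''$, where $v'_0=0$ and
$$v'_{j+1}-v'_j=\frac1k\sum_{i\in I}\sigma_iw_i(h)\qquad(j\in I,\ j<m-1).$$
The first bound in (7) gives
$$\mathbb E_\sigma[v']_*^2\le Cm\|h\|_2^2/k\le Cm^{2-2/p}\|h\|_p^2/k .$$
At $j=\min I$ we have $v'_j=\sum_{i<j}\sigma_iw_i(h)$. Hence $|v''_j|\le C\|h_I\|_1$ for all $j\in I$, and so $\|v''\|_p\le Ck\|h\|_p$. The second bound in (7) gives $[v'']_*^2\le Cmk^2\|h\|_p^2$. The triangle inequality completes the proof. ∎

**Lemma 8.** *Let $\Sigma$ be a balanced family for which $\bar\varphi$ is $\Gamma$-smooth. Suppose that a network has disjoint sets $S_\sigma$, $\sigma\in\Sigma$, of equal size, that they cover $\mu n$ nodes, and that their pairwise effective distances are at least an integer $\rho\ge1$. If*
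$$C_p\,\varepsilon m^2\le\mu L_lR^2\qquad\text{and}\qquad12\,\varepsilon\Gamma m^{2/p}\le L_gR^2,\tag{8}$$
*then $N\ge(m-1)\rho$.*

*Proof.* Let $d=3md_0$ and $R_0=(3m)^{1/p}$. Cut $x\in\mathbb R^d$ into $3m$ pieces $x^{(t)}$ of length $d_0$. Draw independent uniform vectors $a_t\in\{\pm1\}^{d_0}$ and set
$$z_t(x)=\frac{R_0}{R}\,d_0^{-1/q}\langle a_t,x^{(t)}\rangle .$$
The map $x\mapsto z(x)$ has norm at most $R_0/R$ between the $\ell_p$ spaces. It sends the point of $K$ with pieces $(R/R_0)d_0^{-1/p}a_t$ to $\mathbf 1$.

Give each node of $S_\sigma$ the function $(4\varepsilon/\mu)\varphi_\sigma(z(x))$, and give the other nodes the zero function. Then $f=4\varepsilon\bar\varphi\circ z$. By Lemma 7 and (8) this input is admissible. By Lemma 6(i), $\min_Kf\le-4\varepsilon$.

Put $\zeta=\nu/(4m^2)$. If $x\in K$ is independent of $a_t$, then Hoeffding's inequality and $\|x^{(t)}\|_2\le d_0^{1/2-1/p}R$ give
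$$\Pr\{|z_t(x)|\ge\zeta\}\le2\exp\big(-\zeta^2d_0/(2R_0^2)\big).\tag{9}$$

Consider an algorithm with fewer than $(m-1)\rho$ rounds. Let *epoch* $j$ consist of the queries made when the number of completed rounds lies in $[j\rho,(j+1)\rho)$. Only epochs $j\le m-2$ occur. In a *truncated run*, the oracles use $\Phi_j$ in place of $\Phi$ during epoch $j$.

In this run, a query made in $S_\sigma$ during epoch $j$ is determined by the algorithm's random bits, the answers from earlier epochs, and the answers given in $S_\sigma$ during epoch $j$. Indeed, the current answers of the other sets cannot have arrived. The query is therefore independent of every $a_t$ whose coordinate does not occur in $P_{\sigma,j}$. Likewise, all outputs are independent of the three vectors $a_t$ of block $m-1$.

There are polynomially many queries. By (9), if $d_0$ is large, then with probability at least $0.9$ all the corresponding coordinates $z_t$ are smaller than $\zeta$ in absolute value. On this event, every query in $S_\sigma$ during epoch $j$ satisfies
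$$P_{\sigma,i}(z)-P_{\sigma,j}(z)<4m\zeta=\nu/m\qquad\text{for all }i>j.$$
By Lemma 6(ii) and induction over the queries, the true run coincides with the truncated one.

On the same event, balance and Lemma 6(i) give, at every output,
$$\bar\varphi(z)\ge\mathbb E_\sigma P_{\sigma,m-1}(z)-\tfrac14\ge-3\zeta-\tfrac14\ge-\tfrac12 .$$
The error is thus at least $2\varepsilon$ with probability at least $0.9$. For some fixed choice of the $a_t$, the expected error exceeds $\varepsilon$. ∎

### 4.3 Algorithm Construction

Rescale so that $R=L_l=1$, and hence $\varepsilon=T_l^{-2}$.

#### 4.3.1 Reduction to a Random Input

The nodes first flood their gradients at the origin and a common random seed. By adding linear functions that sum to zero, they arrange that $\nabla f_i(0)=b:=\nabla f(0)$ for every $i$. From now on $b$ is fixed, and $\|\nabla f_i(x)-b\|_q\le1$ on $K$. At the end the nodes flood candidates $x_i\in K$, and all return the average $\bar x$. These steps take $O(D)$ rounds.

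In between, each node forwards its whole view in every round, including the neighbor lists it has seen. Function values are ignored. Queries and candidates are rounded to a finite net of $K$, and gradients to a finite net of the unit $\ell_q$ ball about $b$. Given $\eta>0$, we take the nets so fine that a request for $x$ returns a vector $g$ with
$$\|g-\nabla f_i(x)\|_q\le\eta,\qquad\|g-b\|_q\le1,$$
and that rounding the candidates changes $f(\bar x)$ by at most $\varepsilon/4$. A *strategy* is a deterministic rule that maps views to queries and candidates. An *input* consists of the functions and the network.

**Claim 9.** *Fix $\eta$ and the numbers of rounds and queries. Suppose that for every finitely supported distribution of inputs, some strategy has expected error at most $\varepsilon/2$ before its candidates are rounded. Then some random mixture of strategies has expected error at most $\varepsilon$ on every input.*

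*Proof.* After rounding there are finitely many strategies. Each input defines the vector of their errors, and these vectors form a bounded set. Choose finitely many inputs whose vectors form an $\varepsilon/4$-net of this set in the maximum norm. By von Neumann's minimax theorem, some mixture has error at most $3\varepsilon/4$ on each chosen input. It then has error at most $\varepsilon$ on all inputs. ∎

Fix such a distribution on a finite set $\Omega$, and a minimizer $x^*$ for each input. A bold letter $\mathbf u=(u_i)$ denotes a random vector at each node. Put
$$\|\mathbf u\|_r^r=\frac1n\sum_i\mathbb E\|u_i\|_r^r,\qquad\langle\mathbf v,\mathbf u\rangle=\frac1n\sum_i\mathbb E\langle v_i,u_i\rangle .$$
Let $J$ be the operator that averages over nodes. A single random vector, such as $x^*$, is identified with $n$ copies of itself.

Group the rounds into *ticks* of $O(\tau)$ rounds, as in Claim 4. Queries are made only between ticks. For each $t$, choose a moment between ticks $t$ and $t+1$. Let $E_t$ replace $u_i$ by its conditional expectation given the view of node $i$ at that moment. The $E_t$ are the conditional expectations of a filtration on $\Omega\times\{1,\dots,n\}$.

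**Lemma 10.** *For every strategy and every choice of moments,*
$$\|(I-E_{t+r})JE_t\|\le2e^{-2r/p}\quad\text{on both }L_p\text{ and }L_q.\tag{10}$$
*Moreover, there is a constant $\Lambda$, depending only on $p$, such that for all $t_0\le t_1$*
$$\Big\|\sum_{t=t_0}^{t_1}(I-J)E_tx^*\Big\|_p\le\Lambda.\tag{11}$$

*Proof.* All operators act coordinatewise, so it suffices to bound their norms on scalar functions. Suppose that $E_t\mathbf u=\mathbf u$. From their views after $r$ further ticks, the nodes can compute the result of gossip started at $\mathbf u$. This result is fixed by $E_{t+r}$ and lies within $e^{-r}\|\mathbf u\|_2$ of $J\mathbf u$. Hence
$$\|(I-E_{t+r})JE_t\|_{L_2\to L_2}\le e^{-r}.\tag{12}$$
On $L_1$ and $L_\infty$ the norm is at most $2$. The Riesz–Thorin theorem gives (10).

Let $A=\sum_{t=t_0}^{t_1}E_t$. Put $\Delta_{t_0}=E_{t_0}$, $\Delta_t=E_t-E_{t-1}$ for $t_0<t\le t_1$, and $\Delta_{t_1+1}=I-E_{t_1}$. Let all other $\Delta_t$ be zero. Then $I=\sum_t\Delta_t$ and $A=\sum_t(t_1+1-t)\Delta_t$. Consequently
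$$JA-AJ=\sum_{r\in\mathbb Z}rU_r,\qquad U_r=\sum_t\Delta_{t+r}J\Delta_t .$$
For $r\ge1$, inequality (12) and the orthogonality of the $\Delta_t$ show that $U_r$ has norm at most $e^{1-r}$ on $L_2$. The same holds for its adjoint $U_{-r}$.

With independent uniform signs $\theta_t$ we also have
$$U_r=\mathbb E_\theta\Big(\sum_t\theta_t\Delta_{t+r}\Big)J\Big(\sum_t\theta_t\Delta_t\Big).$$
By Burkholder's inequality, $U_r$ has norm at most $4p^2$ on $L_{2p}$. Interpolation to $L_p$ gives the $L_2$ bound the weight $1/(p-1)$. So for $r\ne0$ the norm on $L_p$ is at most $4p^2e^{-(|r|-1)/p}$. Summing over $r$, the norm of $JA-AJ$ on $L_p$ is $O(p^4)$.

Finally, $Jx^*=x^*$ implies $(I-J)Ax^*=(AJ-JA)x^*$, and $\|x^*\|_p\le1$. ∎

#### 4.3.2 Two Strategies

**Lemma 11.** *The hypothesis of Claim 9 holds with $O_p(T_l)$ ticks.*

*Proof.* Run $4^M$ ticks, with $M$ chosen below. After tick $t$, node $i$ makes $Q$ successive queries. The $s$-th is at $u^s_{i,t}$, the conditional expectation of $x^*$ given its current view. This point lies in $K$.

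For $1\le k\le M$, let $x_i^k$ be the average of the $u^s_{i,t}$ over $s\le Q$ and $4^k/2<t\le4^k$. As soon as $x^k_i$ is available, the node queries it and receives $g_i^k$. Put $g^0_i=b$. The candidates are the $x_i^M$. Choose $Q$ and $\eta$ so that $2Q^{-1/p}+2\eta\le16^{-M}$.

*Local values.* Fix $i$ and $t$. Let $g^s$ be the answer at $u^s=u^s_{i,t}$, and let $u^{s+1}$ be the conditional expectation of $x^*$ just after this answer. By convexity,
$$\mathbb E[f_i(u^s)-f_i(x^*)]\le\mathbb E\langle g^s,u^s-x^*\rangle+2\eta=\mathbb E\langle g^s-b,u^s-u^{s+1}\rangle+2\eta .$$
By (6), the average of the right side over $s$ is at most $2Q^{-1/p}+2\eta$. Jensen's inequality gives
$$\mathbb E[f_i(x_i^k)-f_i(x^*)]\le16^{-M}.\tag{13}$$

*Disagreement.* Apply (11) for each fixed $s$, and average over $s$:
$$\|(I-J)\mathbf x^k\|_p\le2\Lambda4^{-k}.\tag{14}$$

*Recursion.* Let $g_i^*=\nabla f_i(x^*)$ and $\gamma_k=\|\mathbf g^*-\mathbf g^k\|_q$, so that $\gamma_0\le1$. Define
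$$G_k=\frac1n\sum_i\mathbb E\big[B_{f_i}(x_i^k,x^*)+\langle\nabla f(x^*),x_i^k-x^*\rangle\big].$$
Both terms in the bracket are nonnegative. By (5) and $q\le2$, we have $\gamma_k\le\sqrt{2G_k}+\eta$.

Put $\mathbf v=\mathbf g^{k-1}-b$. Expanding $B_{f_i}$ and using (13) and (14), we get
$$G_k\le16^{-M}-\langle\mathbf g^*,(I-J)\mathbf x^k\rangle\le16^{-M}+2\Lambda4^{-k}\gamma_{k-1}+|\langle\mathbf v,(I-J)\mathbf x^k\rangle| .$$
The vector $\mathbf x^k$ is an average of vectors $Ex^*$. Each of these conditional expectations $E$ is taken at least $4^{k-1}$ ticks after $\mathbf v$ became known. Since $E\mathbf v=\mathbf v$ and $Jx^*=x^*$, inequality (10) gives
$$|\langle\mathbf v,(I-J)Ex^*\rangle|=|\langle(I-E)J\mathbf v,x^*\rangle|\le2e^{-4^k/(2p)}\le16p^2\,16^{-k}.$$
With $a_k=4^k\gamma_k$ we obtain
$$16^kG_k\le8\Lambda a_{k-1}+17p^2,\qquad a_k\le1+\sqrt{16\Lambda a_{k-1}+34p^2}.$$
By induction the $a_k$ are bounded in terms of $p$ alone. Hence $G_M\le C_p16^{-M}$.

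*Output.* Smoothness and (5) imply
$$B_{f_i}(\bar x,x^*)\le2B_{f_i}(x_i^M,x^*)+\|\bar x-x_i^M\|_p^2 .$$
Average over $i$, add $\langle\nabla f(x^*),\bar x-x^*\rangle$, and use (14):
$$\mathbb E[f(\bar x)-f(x^*)]\le2G_M+4\Lambda^216^{-M}\le C_p16^{-M}.$$
This is at most $\varepsilon/2$ for some $M$ with $4^M=O_p(T_l)$. ∎

**Lemma 12.** *If $T_l\ge2$ and $T_g\ge1$, the hypothesis of Claim 9 holds with $O_p(T_g\log T_l)$ ticks.*

*Proof.* We use the accelerated scheme of [2], with conditional expectations in place of mirror steps. Let $\eta=\varepsilon/20$. Choose $r=O_p(\log T_l)$ so that the right side of (10) is at most $\eta$. Put $\bar z_k=JE_{2rk}x^*$, $\theta_k=2/(k+1)$ and $x_0=0$. For $k=1,\dots,M$ let
$$y_k=(1-\theta_k)x_{k-1}+\theta_k\bar z_{k-1},\qquad x_k=(1-\theta_k)x_{k-1}+\theta_k\bar z_k .$$
After tick $2rk-r$, each node queries its conditional expectation of $y_k$. Call the answers $\mathbf g_k$.

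The point $y_k$ is the average of points of $K$ that the nodes knew $r$ ticks earlier. By (10), the queries are within $\eta$ of $y_k$ in $L_p$. Therefore $\|J\mathbf g_k-\nabla f(y_k)\|_q\le2\eta$. Applying (10) to $\mathbf g_k-b$ gives
$$\mathbb E\langle\nabla f(y_k),\bar z_k-x^*\rangle=-\langle(I-E_{2rk})\nabla f(y_k),x^*\rangle\le4\eta+\eta .$$

Let $e_k=\mathbb E[f(x_k)-f(x^*)]$. Smoothness and convexity of $f$ at $y_k$ now yield
$$e_k\le(1-\theta_k)e_{k-1}+5\eta\theta_k+\tfrac12L_g\theta_k^2\,\mathbb E\|\bar z_k-\bar z_{k-1}\|_p^2 .$$
By (6) and Hölder's inequality, $\sum_k\mathbb E\|\bar z_k-\bar z_{k-1}\|_p^2\le4M^{1-2/p}$. Multiplying the recursion by $k(k+1)$ and summing gives
$$e_M\le8L_gM^{-1-2/p}+5\eta .$$
This is at most $\varepsilon/2$ for some $M=O(T_g)$. Finally, $x_M$ is the average of points known to the nodes, and these serve as candidates. ∎

### 4.4 Proofs of the Theorems

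*Proof of Theorem 1.* Inequality (2) follows from Claim 9 and Lemmas 11 and 12.

For (3), let $r=\max\{1,\lfloor\log_2(T_l/T_g)\rfloor\}$. Let $m$ be the largest power of two not exceeding $c_p\min\{T_l,T_g\}$, with $c_p$ small. The assumption on $\varepsilon$ ensures that $m\ge2$. Take the family of Lemma 7(a), which has size $k\le m^{p+2}$ and $\Gamma=C_pm$. Since $2^r\le T_l$ and $n\ge\chi T_l^{p+3}$, Lemma 5(a) applies. It gives $\mu\ge c2^{-r}$ and $\rho\ge c\tau r$.

The choice of $r$ implies $\mu T_l^2\ge c\min\{T_l,T_g\}^2$, so the first condition in (8) holds. The second holds because $T_g^{1+2/p}=L_gR^2/\varepsilon$. By Lemma 8,
$$N\ge c_p\,\tau r\min\{T_l,T_g\}=\Omega_p\big(\tau T_g\log(1+T_l/T_g)\big).$$

It remains to show that $N\ge cD$. Use Lemma 5(a) with $k=2$ and the largest admissible $r$. Give one node of $S_1$ the first coordinate function multiplied by $\pm4n\varepsilon/R$, with a random sign. Give all other nodes the zero function. A node of $S_2$ has expected error $4\varepsilon$ until the sign reaches it, which takes $\Omega(D)$ rounds. ∎

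*Proof of Theorem 2.* The upper bound follows from (2), since $D\le\chi\log n\le\chi T_l$.

For the lower bound, let $k$ be the largest power of two not exceeding $\max\{1,L_l/(4L_g)\}$. Then $k\ge L_l/(8L_g)$ and $2k\le n/2$. Let $m$ be the largest power of two not exceeding $c_pT_l$. The hypothesis on $T_l$ gives $k^3\le m^{1-2/p}$, so the family of Lemma 7(b) has $\Gamma\le C_pm^{2-2/p}/k$.

Place its $2k$ members on the network of Lemma 5(b), where $\mu\ge1/4$ and $\rho\ge c\chi$. Both conditions in (8) follow from $m\le c_pT_l$. Lemma 8 gives $N=\Omega_p(\chi T_l)$.

If the $f_i$ are convex and $f$ is $L_g$-smooth, then each $f_i$ is differentiable and $B_{f_i}\le nB_f$. Assuming only global smoothness is therefore the same as taking $L_l=nL_g$. This proves (4). ∎

*Proof of Corollary 3.* A UMD space has finite cotype and is $K$-convex, so the supremum of the types of $X^*$ is $q$ [11]. By the Maurey–Pisier theorem [16], $X^*$ contains a $2$-isomorphic copy of every $\ell_q^d$. Hence $X$ has a quotient that is $2$-isomorphic to $\ell_p^d$. The lower bounds change only by constant factors under such a change of norm, because their proofs need only that $K$ lies between two $\ell_p$ balls of comparable radii.

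For the upper bound, let a tick be a complete flooding. Work with $L_s$ norms of vectors in the quotient, and with the dual norms for gradients. The left side of (10) now vanishes for $r\ge1$, so $U_r=0$ for $|r|\ge2$. The UMD property bounds $U_{\pm1}$, which gives (11). UMD and cotype $s$ give (6) with exponent $s$ and a constant depending on $X$ and $s$. Both martingale inequalities pass to quotients, by lifting the terminal value of the martingale. Inequality (5) holds in every norm. The proofs of Lemmas 11 and 12 therefore apply with $s$ in place of $p$, and with $r=1$ in the latter. ∎

## 5 Conclusion

In high-dimensional $\ell_p$ with $p>2$, a network can reach the Euclidean rate in terms of the local smoothness constant, or the single-machine rate in terms of the global one. On sufficiently large networks, no algorithm improves on the better of the two by more than a constant factor. The logarithmic price of nonuniformity in [14, 24] thus reflects a special feature of the Euclidean norm, in which these two rates have the same exponent.

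Three questions remain. The first is whether (3) is also tight when $T_l$ is only slightly larger than $T_g$. The second is whether (2) can be attained with efficient local computation and a constant number of vectors per message. The third is whether a similar separation holds for linear convergence under a growth condition on $f$.
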